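# Depth-Ordered Safety Guidance Can Be Almost No Better Than No Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free safe planners such as ANCHOR replace Doob's guidance by a push on each waypoint, strongest where the denoised plan lies deepest in the obstacle. We show that this ordering can prevent them from approximating the safety-conditioned distribution. We work in continuous time, with exact scores and exact initialization.

For every horizon $H\ge200$ we construct a rank-deficient Gaussian prior and a half-space obstacle for which the safe event is very rare. On this instance, no depth-ordered guidance removes more than a fraction $100/H$ of the unguided model's error, in forward KL divergence or in Wasserstein distance. Selecting among guided samples needs nearly the same exponent as rejection sampling. The bounds hold for all guidance weights, for exact per-waypoint safety probabilities, and for every noise level from the probability-flow ODE to the reverse SDE.

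A second example, with three waypoints, satisfies the hypotheses of ANCHOR's safety theorem, yet the Hessian-free reverse SDE has total variation error close to one. Finally, the range of noise levels is sharp for the Wasserstein bound. With any larger noise level, a suitably tuned depth-ordered guidance has Wasserstein error on Gaussian priors bounded independently of the rarity of the safe event.

## 1 Introduction

A diffusion planner draws trajectories from a learned distribution $p$ (Janner et al., 2022). When an obstacle appears at test time, a natural target is the conditional law $p_S=p(\cdot\mid S)$, where $S$ is the set of collision-free plans. Doob's $h$-transform gives the exact guidance for this target, but it is rarely computable.

ANCHOR (Anonymous, 2027) replaces it by a sum of Gaussian-tail terms, one for each waypoint. Its authors prove almost sure safety for half-space obstacles, guidance strength $\gamma>1$, and priors that are Lipschitz tilts of a block-diagonal Gaussian. Their evidence that the output resembles $p_S$ is empirical. They compare cutoffs, time weights, covariance models and gradient conventions, and they propose richer posterior approximations as a next step. This raises a question: *how close to the conditional law can any such refinement be guaranteed to come?*

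In the worst case, it comes barely closer than the unguided model. The obstruction already appears for Gaussian data and a half-space, where the posterior is Gaussian and the linearized signed distance is exact. It comes from a property shared by all these variants: among waypoints of equal posterior variance, a deeper waypoint is pushed at least as hard as a shallower one. We call such guidance *depth-ordered*. In our example the conditional law is determined by a shallow constraint, while the deep constraints carry the sample around the conditional mode at an almost constant distance.

We prove three results, all for continuous-time samplers with exact scores and exact initialization.

i) For $H\ge200$, there is a singular Gaussian prior with a very rare safe event on which depth-ordered guidance retains a fraction $1-100/H$ of the unguided KL and Wasserstein errors, provided the sampler is no noisier than the reverse SDE. Zero guidance is depth-ordered, so the limiting constant $1$ is optimal.

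ii) Within the class of priors for which ANCHOR is proved safe, three waypoints suffice to force total variation error arbitrarily close to one on every Hessian-free variant of the reverse SDE.

iii) For Gaussian priors, any additional sampler noise removes the Wasserstein obstruction, given a large enough guidance weight and starting variance.

The closest earlier lower bound we know, due to Xu et al. (2026), uses a bimodal prior, one form of guidance and a limit on its strength. Ours uses a Gaussian prior, allows any strength, and has the asymptotically optimal constant. Appendix A discusses earlier work and Appendix B contains the proofs.

## 2 Background

**Diffusion samplers.** Waypoints are scalar and the obstacle is $(-\infty,0)$, so $S=[0,\infty)^H$. We index the diffusion by its noise variance $v$ and write $p_v=p*\mathcal N(0,vI)$. The Ornstein–Uhlenbeck convention of ANCHOR corresponds to $v=r_t^2=e^t-1$ and $y=e^{t/2}x_t$. The Tweedie mean and its Jacobian are
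$$m_v(y)=\mathbb E[x_0\mid y_v=y],\qquad J_v(y)=\nabla m_v(y)=v^{-1}\operatorname{Cov}(x_0\mid y_v=y).$$

A sampler starts from $y\sim p_{v_{\max}}$ and runs in the clock $\tau=v_{\max}-v$:
$$dy=\Big[\frac{1+\eta^2}{2}\nabla\log p_v(y)+f\Big]d\tau+\eta\,dW. \tag{1}$$
Here $f$ is the guidance and the constant $\eta\ge0$ is the noise level. When $f=0$, every $\eta$ produces the marginals $p_v$ (Song et al., 2021; Karras et al., 2022). The value $\eta=0$ gives the probability-flow ODE, and $\eta=1$ gives the reverse SDE used by ANCHOR.

We consider any solution of (1) for which $f$ is locally integrable on $v>0$ and the output
$$x_{\rm out}=\lim_{v\downarrow0}m_v(y_v)$$
exists. Its law is denoted by $q$. For the priors below, if $y_v$ converges, then $x_{\rm out}$ is the projection of its limit onto the affine support of $p$.

**Safety guidance.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $m_j$ be the $j$-th coordinate of $m_v(y)$. ANCHOR differentiates $\gamma_v\sum_j\log\Phi(m_j/\sigma_j)$, which assigns to waypoint $j$ the push
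$$g_j=\frac{\gamma_v}{\sigma_j}\,\frac{\varphi}{\Phi}\Big(\frac{m_j}{\sigma_j}\Big). \tag{2}$$
The Hessian-free version takes $\sigma_j^2=v$, and the diagonal version takes $\sigma_j^2=vJ_{jj}$. Differentiating through the model gives $f=Jg$, and stopping the gradient gives $f=g$. Cutoffs, time weights, norm caps and the denoised-coordinate convention each multiply $g$ by a nonnegative scalar.

## 3 Main results

### 3.1 Depth-ordered guidance

**Definition 1.** A guidance is *depth-ordered* if $f=g$ or $f=Jg$, where $g$ is a progressively measurable process in $[0,\infty)^H$ with
$$g_i\ge g_j\quad\text{whenever } m_i<m_j\text{ and }J_{ii}=J_{jj}. \tag{3}$$
It is *variance-blind* if (3) holds without the condition $J_{ii}=J_{jj}$.

The push may be arbitrarily large. It may depend on the prior, on the past of the sampler, and on additional randomness.

Since $\varphi/\Phi$ is decreasing, every version of (2) is depth-ordered, and the Hessian-free versions are variance-blind. The definition also covers any convex nonincreasing collision cost summed over waypoints, and any rule that pushes only the deepest waypoint. For Gaussian data, the diagonal version of (2) uses the *exact* safety probability of each waypoint.

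### 3.2 The lower bound

**Theorem 1.** *Let $H\ge200$ and $\varepsilon=100/H$. There are a matrix $\Sigma$, equal to twice an orthogonal projection, and means $(\mu_A)_{A>0}$ such that $p=\mathcal N(\mu_A,\Sigma)$ satisfies*
$$\mathrm{KL}(p_S\|p)=\log\frac1{p(S)}=\Big(\frac12+o(1)\Big)A^2,\qquad W_2(p,p_S)=(\sqrt2+o(1))A$$
*as $A\to\infty$. For $A\ge A_0(H)$, the following hold for every $\eta\in[0,1]$, every $v_{\max}>0$ and every depth-ordered guidance.*

*(a) $\mathrm{KL}(p_S\|q)\ge(1-\varepsilon)\,\mathrm{KL}(p_S\|p)$.*

*(b) $W_1(q,p_S)\ge(1-\varepsilon)\,W_2(p,p_S)$.*

*(c) Run $N\le p(S)^{-(1-\varepsilon)}$ such samplers and select one output by any rule. The law of the selected plan has total variation distance at least $1-e^{-cA^2}$ from $p_S$, where $c=c(H)>0$.*

In (a) and (b), the factor $1-\varepsilon$ cannot be replaced by a number above $1$, because $g=0$ gives $q=p$. The exponent in (c) cannot exceed $1$ either, since rejection sampling from $N$ unguided plans has error at most $e^{-Np(S)}$. Part (c) includes best-of-$N$ selection and importance resampling of completed plans.

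Informally, the construction works as follows. In a latent plane, the prior is centred at $(-A,0)$ and the conditional law sits near the origin. The waypoints define a fan of walls through the origin, with geometrically decreasing amplitudes. As a result, the deepest wall is one that the sample violates by only a small angle, and its push is almost tangent to the circle about the origin. Guidance can move the sample along a quarter circle to a safe point near $(0,A)$, but it gains almost no ground toward the origin.

### 3.3 An example covered by the safety guarantee

The safety theorem of Anonymous (2027, Theorem 2) concerns densities proportional to $e^{\Xi}\mathcal N(\mu_0,\Sigma_0)$, with $\nabla\Xi$ bounded and $\Sigma_0\succ0$ block diagonal. The prior of Theorem 1 is singular and lies outside this class. The next example lies inside it.

**Theorem 2.** *Let $H=3$ and $\eta=1$. There are absolute constants $c,C>0$ such that, for all large $A$, some density $p\propto e^{\Xi}\mathcal N(\mu,I)$ with $\Xi\in C^1$ and $\nabla\Xi$ bounded satisfies $\log(1/p(S))=(\frac18+o(1))A^2$ and*
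$$\mathrm{TV}(q,p_S)\ge1-Ce^{-cA^2}$$
*for every $v_{\max}>0$ and every variance-blind guidance. The bound on $\nabla\Xi$ depends on $A$.*

Thus the hypotheses that give almost sure safety give no uniform total variation guarantee, however the Hessian-free guidance is tuned.

### 3.4 The noise threshold

**Theorem 3.** *Let $p=\mathcal N(\mu,\Sigma)$, where $\Sigma$ has rank $D\ge1$ and largest eigenvalue $\lambda$, and suppose $p(S)>0$. Let $\eta>1$ and use the variance-blind guidance $f_j=\gamma\max(-m_j,0)$ with $\gamma>0$. Then*
$$W_2(q,p_S)\le2\sqrt{D\lambda}+\sqrt{\lambda\Big(D+2\log\frac1{p(S)}\Big)}\,\Big(1+\frac{v_{\max}}\lambda\Big)^{-(\eta^2-1)/2}+\delta_\gamma,$$
*where $\delta_\gamma$ does not depend on $v_{\max}$ and, for fixed $p$ and $\eta$, tends to $0$ as $\gamma\to\infty$. The bound remains valid if the output is made safe by projecting it onto $S$.*

On the instance of Theorem 1, the infimum of the $W_2$ error over depth-ordered guidances and starting variances is therefore of order $A$ for $\eta\le1$. For every $\eta>1$ it is at most $2\sqrt H$. The reverse SDE is exactly the last noise level at which the obstruction holds.

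## 4 Conclusion and future work

For samplers no noisier than the reverse SDE, tuning weights and improving per-waypoint posteriors cannot ensure that depth-ordered guidance approximates the conditional law, even for Gaussian data. One way out is to use correlations between waypoints, so that a shallow waypoint can be pushed harder than a deep one. Another is to add noise, which lets the prior undo earlier pushes.

These are worst-case results. Our proof of Theorem 1 needs $A$ at least exponential in $H$, and the constant $c$ in Theorem 2 is small, so neither predicts benchmark performance. We do not treat time discretization or particle methods that resample at intermediate times. It remains open whether $100/H$ is the right rate, and whether a comparable bound holds with $A$ polynomial in $H$.

## A Related works

**Bias of test-time guidance.** Geyfman et al. (2026) show that posterior-mean and Gaussian approximations of the diffused likelihood are biased. Porteous et al. (2026) give a Feynman–Kac formula for the bias of diffusion posterior sampling. Dandapanthula and Boffi (2026) exhibit a mode-selection failure of plug-in guidance that best-of-$N$ sampling repairs. Xu et al. (2026) prove a Wasserstein lower bound for plug-in flow guidance on a two-component mixture, assuming that the peak strength is small compared with the separation of the components.

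These results concern particular approximations. Theorem 1 concerns every rule satisfying (3), and it survives selection among many outputs. It also differs from the cryptographic hardness result of Gupta et al. (2024): our target is log-concave, and the obstruction lies in the form of the guidance. Methods that learn the joint $h$-function, such as Guo et al. (2026), need not be depth-ordered.

**Ideas used in the proofs.** Successive projections onto convex sets need not reach the nearest feasible point, which is the defect corrected by Dykstra (1983). Turning a vector through a right angle by many projections, with little loss of length, is a classical device; see Kopecká and Paszkiewicz (2017). Our construction forces such a rotation on every depth-ordered control, in the presence of noise and with equal variances for the relevant waypoints.

Theorem 3 builds on the known ability of sampler noise to contract earlier errors (Karras et al., 2022; Xu et al., 2023) and on the view of guidance as regularized optimization (Guo et al., 2024). Its last step is a constrained version of a standard bound on the distance to the mode (Durmus and Moulines, 2019).

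## B Theory

We use the following standard facts.

- **(F1)** If $M$ is a continuous local martingale with $M_0=0$ and $\langle M\rangle\le s$, then $\mathbb P(\inf M\le-a)\le e^{-a^2/(2s)}$ for $a>0$.
- **(F2)** For every probability measure $\nu$, we have $W_2(\nu,\mathcal N(0,I))^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$ (Talagrand, 1996).
- **(F3)** If $X$ has density $e^{-V}$ with $V$ being $s^{-1}$-strongly convex, then $\operatorname{Cov}X\preceq sI$ and $\mathbb Ee^{\langle t,X-\mathbb EX\rangle}\le e^{s|t|^2/2}$ (Bakry et al., 2014, Chapters 4 and 5).

### B.1 Gaussian data in latent coordinates

Write a Gaussian plan as $x=\mu+U\theta$, where $\theta\sim\mathcal N(0,I_D)$ and $\Lambda=U^\top U$ is diagonal and positive definite. The posterior mean of $\theta$ is
$$\theta_v=(\Lambda+vI)^{-1}U^\top(y-\mu).$$
It satisfies $m_v=\mu+U\theta_v$ and $U^\top\nabla\log p_v(y)=-\theta_v$. Moreover $J_v=U(\Lambda+vI)^{-1}U^\top$. Since $dv=-d\tau$, equation (1) gives
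$$d\theta_v=(\Lambda+vI)^{-1}\Big[\Big(\frac{1-\eta^2}{2}\theta_v+U^\top f\Big)d\tau+\eta\,U^\top dW\Big]. \tag{4}$$

### B.2 The hard instance

Let $L=\lfloor(H-6)/4\rfloor\ge48$, $\alpha=\pi/(2L)$ and $n=H-4(L+1)\in\{2,3,4,5\}$. For $j,k\in\{0,\dots,L\}$ define
$$a_j=(\sin j\alpha,\cos j\alpha),\qquad b_k=(-\cos k\alpha,\sin k\alpha),$$
$$s_j=\Big(\frac{\sin\alpha}{4}\Big)^{j+1},\qquad c_j=\sqrt{1-s_j^2}.$$
Then $\langle b_k,a_j\rangle=\sin((k-j)\alpha)$, and
$$c_j\ge\frac1{\sqrt2},\qquad \sum_js_j\le1,\qquad 4\sum_js_j^2\le\frac1L,\qquad \sum_{j>k}s_j\le2s_k. \tag{5}$$

The matrix $K=2I-2\sum_js_j^2a_ja_j^\top$ is positive definite and has $K_{12}\le0$. Put
$$d_1=\frac{(-K_{11},-K_{12})}{\sqrt{K_{11}}},\qquad d_2=\dots=d_n=\Big(0,\sqrt{\frac{\det K}{(n-1)K_{11}}}\Big).$$
Then $\sum_id_id_i^\top=K$. Each $d_i$ lies in the closed second quadrant, so $\langle b_k,d_i\rangle\ge0$ for all $k$.

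The latent vector is $\theta=(\theta',z_0,\dots,z_L)\sim\mathcal N(0,I_{L+3})$, with $\theta'\in\mathbb R^2$. Set $u^0=(-A,0)$ and $u=u^0+\theta'$. The $H$ waypoints are
$$X_j^\pm=s_j\langle a_j,u\rangle\pm c_jz_j,\qquad Y_j^\pm=1\pm s_jz_j,\qquad Z_i=1+\langle d_i,u\rangle, \tag{6}$$
for $0\le j\le L$ and $1\le i\le n$.

This defines $x=\mu_A+U\theta$, with $U$ independent of $A$. In $U^\top U$ the cross terms cancel within each pair. The coordinate $z_j$ has weight $2c_j^2+2s_j^2=2$, and the planar block equals $2I$ by the choice of $K$. Hence
$$U^\top U=2I,\qquad J_v=\frac{UU^\top}{2+v}.$$
All the $X_j^\pm$ have unit variance, so (3) applies to any two of them. It also applies within each pair $Y_j^\pm$. We identify a plan in the support of $p$ with its coordinates $(u,z)$.

### B.3 Proof of the lower bound

We measure progress toward the conditional mode by the barrier
$$\Psi(u)=\max_{1\le k\le L}\rho^{L-k}\langle b_k,u\rangle,\qquad \rho=\cos\alpha-\sin\alpha\tan2\alpha\in(0,1).$$
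It is $1$-Lipschitz and satisfies $\Psi(u)\le|u|$.

Lemma 1 locates the points at which a given index attains the maximum. Lemma 2 shows that guidance can lower $\Psi$ only by also contracting a large coordinate $z_j$. Proposition 1 turns this into a tail bound for the output, and Lemma 3 shows that the conditional law lives where $\Psi$ is small.

**Lemma 1.** *We have $\Psi(u^0)\ge(1-8/L)A$. If $\Psi(u)>0$ and the maximum is attained at $k<L$, then $\langle a_{k-1},u\rangle\le-|u|\sin\alpha$.*

*Proof.* Since $\tan2\alpha\le2.1\alpha$, we have $\rho\ge1-3\alpha^2$. The term $k=1$ gives
$$\Psi(u^0)\ge\rho^{L-1}A\cos\alpha\ge\rho^LA\ge(1-3L\alpha^2)A\ge(1-8/L)A.$$

For the second claim, $\langle b_k,u\rangle>0$, so we can write $u=|u|(\cos\psi\,b_k+\sin\psi\,a_k)$ with $|\psi|<\pi/2$. Since $b_{k+1}=\cos\alpha\,b_k+\sin\alpha\,a_k$, comparing the terms $k$ and $k+1$ gives
$$\rho\cos\psi\ge\cos\alpha\cos\psi+\sin\alpha\sin\psi.$$
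This says that $\tan\psi\le-\tan2\alpha$, so $\psi\le-2\alpha$. Finally, $a_{k-1}=\cos\alpha\,a_k+\sin\alpha\,b_k$, and therefore
$$\langle a_{k-1},u\rangle=|u|\sin(\psi+\alpha)\le-|u|\sin\alpha.\qquad\square$$

Let $R=1/s_L$. Write $g_j^\pm$ for the pushes on $X_j^\pm$, set $\Delta_j=|g_j^+-g_j^-|$, and decompose $U^\top g=(\xi',\xi_0,\dots,\xi_L)$ with $\xi'\in\mathbb R^2$.

**Lemma 2.** *Let the Tweedie mean have coordinates $(u,z)$, and let $g\ge0$ satisfy (3).*

*(i) If $z_j\neq0$, then $\operatorname{sign}(z_j)\,\xi_j\le-c_j\Delta_j$.*

*(ii) If $\Psi(u)\ge R$ and $k$ attains the maximum in $\Psi(u)$, then*
$$\langle b_k,\xi'\rangle\ge-\sum_js_j\Delta_j\mathbf 1\{|z_j|>1\}.$$

*Proof.* (i) Suppose $z_j>0$. Then $X_j^-<X_j^+$ and $Y_j^-<Y_j^+$, so in each pair the minus waypoint is pushed at least as hard. The pair $X_j^\pm$ contributes $-c_j\Delta_j$ to $\xi_j$, and the pair $Y_j^\pm$ contributes a nonpositive amount. The case $z_j<0$ is symmetric.

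(ii) The waypoints $Z_i$ contribute nonnegative terms, so
$$\langle b_k,\xi'\rangle\ge\sum_js_j(g_j^++g_j^-)\sin((k-j)\alpha). \tag{7}$$
The terms with $j\le k$ are nonnegative, which settles the case $k=L$.

Let $k<L$. By Lemma 1, a lowest member of the pair $X_{k-1}^\pm$ has value at most $-s_{k-1}|u|\sin\alpha=-4s_k|u|$. Let $\hat g$ be its push. The term $j=k-1$ of (7) is then at least $4s_k\hat g$.

Fix $j>k$. The higher member of $X_j^\pm$ has value at least $-s_j|u|>-4s_k|u|$, so $\min(g_j^+,g_j^-)\le\hat g$. If $|z_j|\le1$, both members have value at least $-s_j|u|-1$. This exceeds $-4s_k|u|$ because $s_k|u|\ge s_LR=1$, so both pushes are at most $\hat g$. In either case,
$$g_j^++g_j^-\le2\hat g+\Delta_j\mathbf 1\{|z_j|>1\}.$$
Substitute this into (7), bounding the sines for $j>k$ below by $-1$. The coefficient of $\hat g$ is at least $4s_k-2\sum_{j>k}s_j$, which is nonnegative by (5). $\square$

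**Proposition 1.** *For every $\eta\in[0,1]$, every $v_{\max}$, every depth-ordered guidance and every $r\ge R$,*
$$q(\Psi<r)\le\exp\Big(-\frac{\big((1-8/L)A-r-1\big)_+^2}{2(1+1/L)}\Big).$$

*Proof.* **Step 1: normalization.** Let $\kappa=(2/(2+v))^{(1-\eta^2)/2}$. Because $\eta\le1$, we have $\kappa\le1$, and $\kappa$ is nondecreasing in $\tau$. Set $\vartheta=\theta_v/\kappa=(\vartheta',\zeta_0,\dots,\zeta_L)$.

Since $U^\top J_v=\frac2{2+v}U^\top$, equation (4) gives, under either gradient convention,
$$d\vartheta=\omega\,U^\top g\,d\tau+dB,\qquad dB=\frac{\eta\,U^\top dW}{\kappa(2+v)},$$
where $\omega$ is a positive scalar. With $\nu(v)=(2/(2+v))^{\eta^2}$, a direct computation gives $d\langle B\rangle=I\,d\nu$. The initial value of $\vartheta$ has law $\mathcal N(0,\nu(v_{\max})I)$.

Using an independent Brownian bridge, we prepend a time interval on which $\vartheta$ is a Brownian motion in its own filtration, running from $0$ to this initial value. On that interval we set $g=0$ and keep $\kappa$ constant. Now $\vartheta$ starts at $0$, and $B$ is an isotropic continuous martingale whose total quadratic variation is $\nu(0)I=I$. Throughout, $u=u^0+\kappa\vartheta'$ and $z_j=\kappa\zeta_j$.

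**Step 2: a corrected barrier.** Let $\chi(t)=\sqrt{1+t^2}-1$. Then $\chi\ge0$, $|\chi'|\le1$ and $0\le\chi''\le1$. Also $\chi'(t)$ has the sign of $t$, and $|\chi'(t)|\ge1/\sqrt2$ for $|t|\ge1$. Define
$$F=\frac{\Psi(u)-\Psi(u^0)}{\kappa}-2\sum_js_j\chi(\zeta_j),$$
so that $F$ starts at $0$. Its first term equals $\max_k\ell_k$, where
$$\ell_k=\rho^{L-k}\langle b_k,\vartheta'\rangle-\frac{\Psi(u^0)-\rho^{L-k}\langle b_k,u^0\rangle}{\kappa}.$$
The numerator of the fraction is a nonnegative constant and $\kappa$ is nondecreasing. Hence $d\ell_k\ge\rho^{L-k}\langle b_k,d\vartheta'\rangle$.

Let $\pi$ be the uniform distribution on the maximizing indices, which are also the maximizing indices in $\Psi(u)$. Then, in integrated form,
$$d\max_k\ell_k\ge\sum_k\pi_k\,d\ell_k.$$
To see this, apply Itô's formula to $\beta^{-1}\log\sum_ke^{\beta\ell_k}$ and drop the nonnegative second-order term. As $\beta\to\infty$, the gradient converges boundedly to $\pi$, so dominated convergence for stochastic integrals gives the inequality.

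**Step 3: the drift.** By Step 2 and Itô's formula for $\chi$,
$$F\ge M+\int\omega\,Q\,d\tau-\sum_js_j,\qquad Q=\sum_k\pi_k\rho^{L-k}\langle b_k,\xi'\rangle-2\sum_js_j\chi'(\zeta_j)\xi_j. \tag{8}$$
Here $M$ is a continuous martingale started at $0$, with $\langle M\rangle\le1+4\sum_js_j^2\le1+1/L$.

The variable $\zeta_j$ has the sign of $z_j$, and $|\zeta_j|\ge|z_j|$. Lemma 2(i) and $c_j\ge1/\sqrt2$ therefore give
$$-2s_j\chi'(\zeta_j)\xi_j\ge s_j\Delta_j\mathbf 1\{|z_j|>1\}.$$
Together with Lemma 2(ii) and $\sum_k\pi_k\rho^{L-k}\le1$, this shows that $Q\ge0$ whenever $\Psi(u)\ge R$.

**Step 4: conclusion.** Put $a=\Psi(u^0)-r$. By Lemma 1 the claim is trivial unless $a>1$. Until $F$ first reaches $-a$, we have
$$\Psi(u)-\Psi(u^0)\ge\kappa F\ge-a,$$
so $\Psi(u)\ge r\ge R$. Up to that time, (8) and (5) give $F\ge M-1$. By (F1), the probability that $F$ ever reaches $-a$ is at most $\exp(-(a-1)^2/(2(1+1/L)))$. If it never does, then $\Psi(u)\ge r$ for all $v>0$, and hence also at the output. Lemma 1 completes the bound. $\square$

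**Lemma 3.** *With constants depending only on $H$, and for $A\ge1$,*
$$\log\frac1{p(S)}=\frac{A^2}2+O(A),\qquad p_S(|u|\ge r)\le Ce^{A-r^2/2}\quad(r\ge0).$$

*Proof.* On $S$ we have $2s_Lu_1=X_L^++X_L^-\ge0$. Therefore
$$|\theta|^2=A^2+2Au_1+|u|^2+|z|^2\ge A^2+|u|^2+|z|^2.$$
Integrating the Gaussian density gives $p(S\cap\{|u|\ge r\})\le e^{-A^2/2-r^2/2}$.

For a lower bound on $p(S)$, note that all waypoints in (6) are strictly positive at $u=(\frac14,\frac14)$, $z=0$. For $Z_i$ this uses $|d_i|\le\sqrt2$. Thus $S$ contains an open subset of the unit ball in the coordinates $(u,z)$, independent of $A$. On this subset $|\theta|\le A+1$, so $p(S)\ge C^{-1}e^{-A^2/2-A}$. Both claims follow. $\square$

*Proof of Theorem 1.* We fix $H$ and let $A\to\infty$. All estimates are uniform over the samplers. Since $H\le4L+9$ and $L\ge48$, we have $\varepsilon\ge23/L$.

Lemma 3 gives the asymptotics of $\log(1/p(S))$. The map $U$ multiplies distances by $\sqrt2$, and the first coordinate of $\theta$ is at least $A$ on $S$. Comparing means and using (F2), we get
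$$\sqrt2A\le W_2(p,p_S)\le2\sqrt{\log(1/p(S))}=(\sqrt2+o(1))A.$$

Let $E=\{\Psi<A/L\}$. We have $\Psi\le|u|$ and $(1-9/L)^2/(1+1/L)\ge1-19/L$. Lemma 3 and Proposition 1 therefore give, for large $A$,
$$p_S(E)\ge1-e^{-A^2/(3L^2)},\qquad q(E)\le p(S)^{1-20/L}. \tag{9}$$

(a) Data processing applied to $\mathbf 1_E$ gives
$$\mathrm{KL}(p_S\|q)\ge p_S(E)\log\frac1{q(E)}-\log2\ge\Big(1-\frac{20}L-o(1)\Big)\log\frac1{p(S)}.$$

(b) The positive part $\Psi_+$ is a $2^{-1/2}$-Lipschitz function of the plan. Proposition 1 with $r=(1-9/L)A$ gives $\mathbb E_q\Psi_+\ge(1-9/L-o(1))A$. Lemma 3 gives $\mathbb E_{p_S}\Psi_+=O(\sqrt A)$. Hence
$$W_1(q,p_S)\ge\sqrt2\,(1-9/L-o(1))A.$$

(c) By a union bound and (9), the selected plan lies in $E$ with probability at most $Np(S)^{1-20/L}\le p(S)^{3/L}$. Its total variation distance from $p_S$ is thus at least $1-e^{-A^2/(3L^2)}-p(S)^{3/L}$, which has the claimed form. $\square$

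### B.4 Proof of Theorem 2

**Step 1: the prior.** Let $e=\frac13(2,1,-2)$ and $\mu=A(-\frac54,-1,2)$. For $T>0$, let $\phi_T(t)$ equal $t^2/2$ when $|t|\le T$ and $T|t|-T^2/2$ otherwise. Define
$$\Xi(x)=\tfrac{27}{28}\,\phi_T(\langle e,x-\mu\rangle),\qquad p\propto e^\Xi\,\mathcal N(\mu,I).$$
Then $\nabla\Xi$ is bounded, $-\log p$ is $\frac1{28}$-strongly convex, and $p$ has mean $\mu$ by symmetry.

As $T\to\infty$, $p$ converges in total variation to $\mathcal N(\mu,I+27ee^\top)$. Under this limit, $x_2\sim\mathcal N(-A,4)$. Given $x_2=t$, the coordinates $x_1$ and $x_3$ have variance $4$ and means $A/4+3t/2$ and $A/2-3t/2$. Given $x_2\ge0$, we have $x_2\le1$ with probability tending to one, so $\mathbb P(S\mid x_2\ge0)\to1$ as $A\to\infty$. We can therefore choose $T=T(A)$ such that
$$p(S)\ge\tfrac12\,p(x_2\ge0),\qquad \log(1/p(S))=(\tfrac18+o(1))A^2.$$

**Step 2: a statistic that conditioning does not inflate.** Let $w=(1,0,1)$, $\ell(x)=\langle w,x-\mu\rangle$ and $\delta=10^{-5}$. The vector $w$ is orthogonal to $e$ and to the second coordinate axis. Under $p$, the statistic $\ell$ therefore has law $\mathcal N(0,2)$ and is independent of $x_2$. For $E=S\cap\{\ell\le2\delta A\}$ we obtain
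$$p_S(E^c)\le\frac{p(\ell>2\delta A)\,p(x_2\ge0)}{p(S)}\le2e^{-\delta^2A^2}. \tag{10}$$

**Step 3: the Tweedie mean.** The prior is a product of a law along $e$ and a unit-covariance Gaussian on $e^\perp$, so $J_vw=w/(1+v)$. Applying (F3) to the posterior gives
$$0\preceq J_v\preceq\frac{28}{28+v}I\preceq\frac{28}{1+v}I.$$
The Tweedie mean is a martingale under the unguided reverse SDE. Itô's formula thus gives $m=\mu+B+\Gamma$, where
$$B=m_{v_{\max}}-\mu+\int J\,dW,\qquad \Gamma=\int J^ig\,d\tau,$$
and $i\in\{1,2\}$ according to the gradient convention.

By (F3) and Jensen's inequality, each coordinate of $m_{v_{\max}}-\mu$ is sub-Gaussian with variance proxy $28$. Each coordinate of the stochastic integral has quadratic variation at most $\int_0^\infty(28/(28+v))^2\,dv=28$. By (F1), the event $G=\{\sup|B|\le\delta A\}$ has probability at least $1-Ce^{-cA^2}$, with absolute constants.

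**Step 4: on $G$, the output misses $E$.** Suppose first that $|\Gamma|$ never reaches $A/16$. Then $m_2\le-A+A/16+\delta A$ throughout, and the output is unsafe.

Otherwise, consider the times before $|\Gamma|$ first reaches $A/16$. At those times,
$$m_2-m_1\ge A/4-2(A/16+\delta A)>0.$$
Hence $g_2\le g_1$ and $|g|\le2\langle w,g\rangle$. By Step 3,
$$|J^ig|\le\frac{28^2}{(1+v)^i}\cdot2\langle w,g\rangle=1568\,\langle w,J^ig\rangle.$$
When $|\Gamma|$ reaches $A/16$, we therefore have $\langle w,\Gamma\rangle\ge A/25088$. The process $\langle w,\Gamma\rangle$ never decreases, because $g\ge0$ and $Jw=w/(1+v)$. It follows that
$$\ell(x_{\rm out})\ge A/25088-\sqrt2\,\delta A>2\delta A.$$
Thus $q(E)\le\mathbb P(G^c)$, and (10) completes the proof. $\square$

### B.5 Proof of Theorem 3

**Step 1: a potential.** We use the coordinates of Section B.1. Let $\mathcal C=\{\theta:\mu+U\theta\in S\}$, and let $\theta^*$ be its point of least norm. By convexity, $\langle\theta-\theta^*,\theta^*\rangle\ge0$ on $\mathcal C$. The Gaussian tail bound then gives $|\theta^*|^2\le2\log(1/p(S))$.

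With $\beta=(\eta^2-1)/2>0$, define
$$V(\theta)=\frac\beta2|\theta|^2+\frac\gamma2\sum_j\max\big(-(\mu+U\theta)_j,0\big)^2,$$
and let $\bar\theta$ be its minimizer. Comparing $V(\bar\theta)$ with $V(\theta^*)$ shows that $|\bar\theta|\le|\theta^*|$ and that the constraint violations of $\bar\theta$ vanish as $\gamma\to\infty$. Every limit point of $\bar\theta$ is therefore $\theta^*$, and
$$\delta_\gamma:=|U(\bar\theta-\theta^*)|\to0.$$

**Step 2: contraction.** Equation (4) becomes
$$d\theta_v=(\Lambda+vI)^{-1}\big[-\nabla V(\theta_v)\,d\tau+\eta\,U^\top dW\big],$$
an SDE with Lipschitz coefficients. Let $h=\theta_v-\bar\theta$ and $\mathcal E(v)=\mathbb E\,h^\top(\Lambda+vI)h$. Strong convexity gives $\langle h,\nabla V\rangle\ge\beta|h|^2$, and $1+2\beta=\eta^2$. By Itô's formula,
$$\frac{d\mathcal E}{d\tau}=-\mathbb E|h|^2-2\,\mathbb E\langle h,\nabla V\rangle+\eta^2\operatorname{tr}\big(\Lambda(\Lambda+vI)^{-1}\big)\le-\frac{\eta^2}{\lambda+v}\,(\mathcal E-D\lambda).$$

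Initially $\theta_v$ is centred with covariance at most $I$, so $\mathcal E(v_{\max})\le(\lambda+v_{\max})(D+|\theta^*|^2)$. Grönwall's inequality yields
$$\mathbb E|x_{\rm out}-\mu-U\bar\theta|^2=\mathcal E(0)\le D\lambda+\lambda(D+|\theta^*|^2)\Big(1+\frac{v_{\max}}\lambda\Big)^{1-\eta^2}. \tag{11}$$

**Step 3: the target.** The field $(\theta-\theta^*)e^{-|\theta|^2/2}$ has nonnegative outward flux through the boundary of the convex polyhedron $\mathcal C$. The divergence theorem gives
$$D\ge\mathbb E_{p_S}\langle\theta-\theta^*,\theta\rangle\ge\mathbb E_{p_S}|\theta-\theta^*|^2.$$
So $p_S$ is within $W_2$ distance $\sqrt{D\lambda}$ of the point mass at $\mu+U\theta^*$. Combining this with (11) and the triangle inequality proves the bound. Projection onto $S$ is $1$-Lipschitz and fixes $p_S$, so it cannot increase the distance. $\square$

**Remark (where the hypotheses enter).** In the proof of Theorem 1, the restriction $\eta\le1$ is used only to make $\kappa$ nondecreasing and at most one. The ordering (3) is used only in Lemma 2. Requiring $g\ge0$ does not by itself exclude exact guidance. For a nonsingular Gaussian prior, Doob's $h$-function is increasing in each coordinate of $m$, so its log-gradient has the form $Jg$ with $g\ge0$.
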